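# The Least Torque for Continuous Attitude Control on the Axis–Angle Covering

Claude

*Autonomous unpublished manuscript*

**Abstract—**Gonçalves, Bena, and Pérez-Arancibia proposed to avoid the topological obstruction to global attitude stabilization by posing the closed loop on the axis–angle covering, where the rotation error $\Theta$ ranges over $[0,2\pi)$. We determine what it costs to keep a tumbling body on this covering. Consider all control schemes whose trajectories depend continuously on the initial state, and let the body start at any attitude ($\Theta\le\pi$) with kinetic energy at most $E_0$. We prove that the infimum of the worst-case peak torque needed to maintain $\Theta<2\pi$ is exactly $E_0/\pi$, for every physically realizable inertia matrix. The corresponding control effort is proportional to $E_0^{3/2}$. For isotropic bodies, we find both quantities exactly for every bound on the initial error, including zero. The cost is topological, since each initial state on its own can be recovered with arbitrarily small torque. The exact values are approached by a new class of axis–angle laws that are globally asymptotically stabilizing on the covering. The original laws lack this property, because fast tumbles reach $\Theta=2\pi$ in finite time.

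## I. Introduction

No continuous time-invariant feedback stabilizes the attitude of a rigid body globally [2]. Designers respond in three main ways: (i) they accept an exceptional set of initial states; (ii) they switch between several laws [3]; or (iii) they work on a contractible covering of the rotation group. Gonçalves, Bena, and Pérez-Arancibia [1] follow the third route. They restrict the rotation error to $[0,2\pi)$, scale the Euler axis by an arbitrary class $\mathcal K$ function, and state that the *closed-loop* (CL) system is globally asymptotically stable on the resulting domain.

This route requires the controller to keep the error below $2\pi$. As shown in Section II, the laws in [1] do not always do so. Some earlier laws do, because the *modified Rodrigues parameters* (MRPs) are coordinates on the same covering. However, the linear MRP law in [4] can demand a torque exponential in the initial energy. The linearizing law in [5] is cheaper, but it also misses the optimum found here. In [6], the singularity of logarithmic coordinates is avoided by choosing the gain according to the initial state. On the side of impossibility, [7] and [8] give topological necessary conditions for safe continuous feedback. To our knowledge, no earlier work determines the torque needed to remain on the covering.

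In this letter, we compute that torque. Suppose that the initial error is at most $\Theta_0$ and the initial kinetic energy is at most $E_0$. Among schemes with continuous dependence on the initial state, including time-varying and dynamic ones, the infimum of the worst-case peak torque is

$$\frac{E_0}{2\pi-\Theta_0}.$$

We prove this formula for every physical rigid body when $\Theta_0\ge\pi$, that is, whenever all attitudes are allowed initially. We also prove it for all $\Theta_0\in[0,2\pi)$ when the body is isotropic, or when its largest moment of inertia is at least eight times its smallest.

The main contribution is the lower bound. The formula gives the torque needed to brake to a stop, but the forbidden set is a single quaternion, which any one trajectory can bypass at almost no cost. We show that, for a continuous scheme, steering around this point gains nothing in the worst case. The proofs combine standard tools [11]–[14] (degree theory, Milnor's curvature formulas, and Hessian comparison) with an estimate showing that torque spent on steering loses more braking than it gains from curvature. The matching laws use two known ideas: deceleration proportional to squared speed over remaining distance [9], and damping that grows near an obstacle [10].

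***Notation—***

1. $\mathcal S^2$ and $\mathcal S^3$ are the sets of unit vectors and unit quaternions. The quaternion product is $\otimes$, and its identity is $\mathbf 1$.
2. $\|\cdot\|$ is the Euclidean norm, and $s_+=\max\{s,0\}$.
3. For $u\in\mathcal S^2$, $\operatorname{rot}(\Theta u)=(\cos\frac\Theta2,\,u\sin\frac\Theta2)$.
4. A class $\mathcal K$ function is continuous, strictly increasing, and zero at zero.
5. Differential relations and suprema over time are understood up to null sets.

## II. Background

The rotational dynamics of a rigid body are

$$\dot q=\tfrac12\,q\otimes(0,\omega),\qquad J\dot\omega=\tau-\omega\times J\omega, \tag{1}$$

where $q=(m,n)\in\mathcal S^3$ is the attitude, $\omega$ is the body angular velocity, and $\tau$ is the torque. The principal moments are $0<J_1\le J_2\le J_3$, with axes $b_1,b_2,b_3$. We assume throughout that $J_3\le J_1+J_2$, as holds for every mass distribution. The body is *isotropic* if $J_1=J_3$. The kinetic energy $E=\frac12\omega^TJ\omega$ satisfies $\dot E=\omega^T\tau$.

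The desired state is $(\mathbf 1,0)$. We write $q=\operatorname{rot}(\Theta u)$, with $\Theta\in[0,2\pi]$, and set $r=2\pi-\Theta$. Then $|\dot\Theta|\le\|\omega\|$, and $\dot\Theta=u^T\omega$ for $0<\Theta<2\pi$. The covering used in [1] is

$$\mathcal D=\{(q,\omega):\Theta<2\pi\}=(\mathcal S^3\setminus\{-\mathbf 1\})\times\mathbb R^3 .$$

The results for isotropic bodies also cover tracking by arbitrary bodies. Indeed, once the feedforward and feedback-linearization terms of [1] are applied, the error pair $(q_{\rm e}^{-1},-\omega_{\rm e})$ obeys (1) with $J=I$ and with the commanded error acceleration in place of $\tau$.

Let $\gamma$ be a class $\mathcal K$ function on $[0,2\pi]$, and let $\alpha=\gamma(\Theta)u$. The CL dynamics in [1], where $\gamma$ is differentiable, are

$$\dot\omega=-k_\alpha\alpha-k_\delta\dot\alpha-k_\omega\omega. \tag{2}$$

If $q(0)=\operatorname{rot}(\Theta_0u)$ and $\omega(0)=vu$, the axis remains fixed. As long as $\dot\Theta\ge v/2>0$, integrating (2) gives

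$$\dot\Theta\ge v-(\Theta-\Theta_0)\Big(k_\omega+\frac{2k_\alpha\gamma(\Theta)}{v}\Big)-k_\delta\big(\gamma(\Theta)-\gamma(\Theta_0)\big). \tag{3}$$

For large $v$, the right-hand side exceeds $v/2$ on all of $[\Theta_0,2\pi]$, so the solution leaves $\mathcal D$ in finite time. The parameters in [1] are $k_\alpha=10^3$, $k_\delta=10$, $k_\omega=10^2$, and $\gamma(\Theta)=\tanh(3\Theta/4)$. For these, $\Theta_0=355^\circ$ and $v=30$ rad/s suffice.

Therefore, [1, Theorem 1] does not hold on all of $\mathcal D$. Its Lyapunov function stays bounded as $\Theta\to2\pi$ with $\omega$ fixed, so it is not proper. This observation does not dispute the numerical or flight data in [1]. To measure the cost of any continuous repair, we use the following definition.

**Definition 1.** For $\Theta_0\in[0,2\pi)$ and $E_0>0$, let

$$\mathcal X=\{(q,\omega):\Theta\le\Theta_0,\ E\le E_0\},\qquad r_0=2\pi-\Theta_0 .$$

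An *admissible scheme* assigns a locally integrable torque to each initial state in $\mathcal X$ so that the solutions of (1) remain in $\mathcal D$ for all $t\ge0$ and are jointly continuous in time and initial state. Taking infima over admissible schemes, we define

$$\tau^\star=\inf\ \sup_{\mathcal X}\ \sup_{t\ge0}\|\tau\|,\qquad \Lambda^\star=\inf\ \sup_{\mathcal X}\int_0^\infty\|\tau\|^2dt .$$

Every locally Lipschitz feedback whose solutions remain in $\mathcal D$ for all time is admissible. This includes time-varying feedback and dynamic feedback with continuous initialization. The definition requires neither symmetry nor convergence.

## III. Energy-Based Axis–Angle Attitude Control

### A. A Class of Braking Laws

Let $\gamma$ be a Lipschitz class $\mathcal K$ function on $[0,2\pi]$. For $k_\alpha,k_\omega>0$ and $\kappa\ge0$, we define

$$\tau_\kappa=-k_\alpha\gamma(\Theta)u-k_\omega\omega-\kappa\,\frac{E}{r}\,\frac{\omega}{\|\omega\|}, \tag{4}$$

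where the last term is zero at $\omega=0$. This law is locally Lipschitz on $\mathcal D$. For $\kappa=1$, the last term is the friction torque that would absorb the current energy over the remaining angle. At an equilibrium, $\omega=0$ and $\gamma(\Theta)=0$, so $(\mathbf 1,0)$ is the only CL fixed point.

### B. Stability Analysis

**Theorem 1.** Under (4), the set $\mathcal D$ is forward invariant and $(\mathbf 1,0)$ is globally asymptotically stable on $\mathcal D$ if and only if $\kappa\ge1$.

*Proof.* Let

$$V=\frac{E}{r^\kappa}+k_\alpha\int_0^\Theta\frac{\gamma(\phi)}{(2\pi-\phi)^\kappa}\,d\phi .$$

Since $\dot E=-k_\alpha\gamma\dot\Theta-k_\omega\|\omega\|^2-\kappa E\|\omega\|/r$, we obtain

$$\dot V=-\frac{k_\omega\|\omega\|^2}{r^\kappa}-\frac{\kappa E}{r^{\kappa+1}}\big(\|\omega\|-\dot\Theta\big)\le-\frac{k_\omega\|\omega\|^2}{r^\kappa}. \tag{5}$$

If $\kappa\ge1$, the integral in $V$ diverges as $\Theta\to2\pi$. Thus, $V$ is positive definite and its sublevel sets are compact subsets of $\mathcal D$, which gives invariance and stability. A solution on which $V$ is constant has $\omega\equiv0$, and hence $\Theta\equiv0$. The invariance principle then yields global convergence.

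If $\kappa<1$, start at $q=\mathbf 1$ with $\omega=vb_1$. The motion remains about $b_1$. While $\dot\Theta>0$, we have $\|\omega\|=\dot\Theta\le v$, and (5) gives $dV/d\Theta\ge-k_\omega v/r^\kappa$. Because $r^{-\kappa}$ is integrable,

$$\frac{E}{r^\kappa}\ge\frac{J_1v^2}{2(2\pi)^\kappa}-O(1+v).$$

For large $v$, it follows that $\dot r\le-cr^{\kappa/2}$ with $c>0$. Hence, $r$ vanishes in finite time. $\square$

### C. Peak Torque and Control Effort

**Theorem 2.** Fix $J$, $\gamma$, $k_\alpha$, $k_\omega$, and $\Theta_0$. As $E_0\to\infty$, uniformly over initial states in $\mathcal X$, the laws with $\kappa=1$ and $\kappa=4/3$ satisfy, respectively,

$$\sup_{t\ge0}\|\tau_1\|\le\frac{E_0}{r_0}+O(E_0^{1/2}), \tag{6}$$

$$\int_0^\infty\|\tau_{4/3}\|^2dt\le\frac49\,\frac{\sqrt{J_3}\,(2E_0)^{3/2}}{r_0}+O(E_0^{5/4}). \tag{7}$$

For any fixed $E_0$, the remainders can be made arbitrarily small by reducing $k_\alpha$ and $k_\omega$.

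*Proof.* For $\kappa=1$, (5) gives $E/r\le V(0)\le E_0/r_0+O(1)$. In particular, $\|\omega\|=O(E_0^{1/2})$, and (6) follows from (4).

For $\kappa=4/3$, integrating (5) and using $r\le2\pi$ gives

$$\int_0^\infty\frac{\|\omega\|^2}{r}\,dt=O(E_0). \tag{8}$$

Let $C$ denote constants independent of $E_0$. The expression for $\dot E$ implies

$$\frac{d}{dt}\frac{E^{3/2}}{r}\le-\frac{E^{3/2}\|\omega\|}{r^2}+C\frac{\|\omega\|^2}{r}.$$

Since $\|\omega\|\ge\sqrt{2E/J_3}$, integration yields

$$\int_0^\infty\Big(\frac{4E}{3r}\Big)^2dt\le\frac{16}{9}\sqrt{\frac{J_3}{2}}\,\frac{E_0^{3/2}}{r_0}+O(E_0),$$

whose leading term is that of (7).

Next, $\|\dot u\|\le\|\omega\|/(2\sin\frac\Theta2)$ and $\gamma$ is Lipschitz, so $\|\dot\alpha\|\le C\|\omega\|/r$. By (1), (4), and Young's inequality,

$$\frac{d}{dt}\big(\alpha^TJ\omega\big)\le-\frac{k_\alpha}{2}\gamma^2+C\frac{\|\omega\|^2}{r}.$$

Together with (8), this gives $\int_0^\infty\gamma^2dt=O(E_0)$. The first two terms of (4) thus have $L^2$ norms of order $E_0^{1/2}$ at most, and the triangle inequality proves (7).

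Last, replacing $q(t)$ by $q(st)$ changes the gains to $s^2k_\alpha$ and $sk_\omega$ and leaves $\kappa$ unchanged. It multiplies energy and torque by $s^2$, and effort by $s^3$. Applying (6) and (7) at energy $E_0/s^2$ and letting $s\to0$ proves the final claim. $\square$

## IV. Lower Bounds

### A. Bodies with Arbitrary Inertia

The quadratic form $\omega^TJ\omega$ defines a left-invariant metric on $\mathcal S^3$. In body coordinates, the covariant acceleration of a solution of (1) is $J^{-1}\tau$ [11]. We first bound the curvature of this metric and two scalar integrals.

**Lemma 1.** All sectional curvatures of this metric are at most $K=1/\max\{2J_1,J_3\}$.

*Proof.* Let $M_i=\frac12(J_1+J_2+J_3)-J_i$ and $\Delta=J_1J_2J_3$. Then $M_1\ge M_2\ge M_3\ge0$, and each $J_i$ is the sum of the two $M_j$ with $j\ne i$. By Milnor's formula [12, Theorem 4.3], the Ricci eigenvalues are $2M_2M_3/\Delta$, $2M_1M_3/\Delta$, and $2M_1M_2/\Delta$.

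In dimension three, the curvature of a plane is half the scalar curvature minus the Ricci curvature of its normal. Its maximum is therefore $(M_1J_1-M_2M_3)/\Delta$. This is at most $1/J_3$ because $M_1\le J_2$. It is at most $1/(2J_1)$ because

$$J_2J_3-2(M_1J_1-M_2M_3)=(M_1-M_2)(M_1-M_3)+2M_2M_3\ge0.\qquad\square$$

**Lemma 2.** Let $f(\rho)=(-\cos\rho)_+/\sin^3\rho$. For $0<\ell\le\pi/\sqrt2$,

$$\int_0^\ell f(\rho)\,d\rho<0.3,\qquad\int_0^\ell f(\rho)\ln\frac{\ell}{\ell-\rho}\,d\rho<1. \tag{9}$$

*Proof.* The function $f$ is nondecreasing on $(0,\pi)$. Substituting $\rho=\ell s$ shows that both integrals are nondecreasing in $\ell$, so we take $\ell=\pi/\sqrt2$. Let $z_0=\ell-\pi/2=0.6506\ldots$. For $z\in[0,z_0]$, we have $f(\pi/2+z)=\tan z\sec^2z$. The first integral is thus $\frac12\tan^2z_0=0.2897\ldots$.

The odd power series $\tan z\sec^2z=z+\frac43z^3+\cdots$ has nonnegative coefficients, and its value at $z_0$ is $1.202\ldots$. Hence, it is at most $z+2.1z^3$ on $[0,z_0]$. With $\lambda=\ln(\ell/z_0)=\ln(2+\sqrt2)<1.23$, the second integral is at most

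$$z_0^2\Big(\frac\lambda2+\frac34\Big)+2.1\,z_0^4\Big(\frac\lambda4+\frac{25}{48}\Big)<0.9.\qquad\square$$

**Theorem 3.** Suppose that

$$r_0\le\pi\max\Big\{1,\sqrt{J_3/(2J_1)}\Big\}, \tag{10}$$

which holds if $\Theta_0\ge\pi$ or $J_3\ge8J_1$. Then every admissible scheme satisfies

$$\sup_{\mathcal X}\sup_{t\ge0}\|\tau\|\ge\frac{E_0}{r_0},\qquad\sup_{\mathcal X}\int_0^\infty\|\tau\|^2dt\ge\frac29\,\frac{\sqrt{J_1}\,(2E_0)^{3/2}}{r_0}. \tag{11}$$

*Proof.* We use only the initial states with attitude $q_0=\operatorname{rot}(\Theta_0b_1)$ and energy $E_0$. We show that, if either bound fails, their trajectories form an expanding sphere that must pass through $-\mathbf 1$.

*Step 1: Normalization.* Equip $\mathcal S^3$ with the metric $K\omega^TJ\omega$, whose norm we denote by $|\cdot|$. By Lemma 1, its sectional curvatures are at most $1$. The initial velocities are $\nu e$, where $\nu=\sqrt{2KE_0}$ and $e$ ranges over the unit sphere of $T_{q_0}\mathcal S^3$. The covariant acceleration $a$ satisfies

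$$|a|^2=K\tau^TJ^{-1}\tau\le\frac K{J_1}\|\tau\|^2. \tag{12}$$

Steady rotation about $b_1$ is a geodesic from $q_0$ to $-\mathbf 1$ of length $\ell=\sqrt{KJ_1}\,r_0$. By (10), $\ell\le\pi/\sqrt2$.

We use two standard consequences of curvature at most $1$ [13, Ch. 11]. First, the Riemannian exponential map $\operatorname{Exp}$ at $q_0$ is a local diffeomorphism on the open ball $\mathcal B\subset T_{q_0}\mathcal S^3$ of radius $\pi$. Second, for the metric pulled back to $\mathcal B$, the radial coordinate $\rho$ has unit gradient and satisfies

$$\operatorname{Hess}\rho\,(\xi,\xi)\ge\cot\rho\,|\xi_\perp|^2\qquad(0<\rho<\pi), \tag{13}$$

where $\perp$ denotes the component orthogonal to $\nabla\rho$.

Lift each trajectory through $\operatorname{Exp}$ to a curve $x(t;e)$ that starts at the origin, for as long as the lift stays in $\mathcal B$. The lift solves a differential equation that is smooth in $x$ and driven by $\omega(t;e)$. Therefore, $x$ and $\dot x$ are continuous in $(t,e)$.

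*Step 2: The radial motion.* Let $p=\dot\rho$, $w=|\dot x_\perp|$, and $a_\rho=\langle a,\nabla\rho\rangle$. Then $p(0^+)=\nu$ and

$$\dot p=a_\rho+\operatorname{Hess}\rho\,(\dot x,\dot x).$$

Consider an initial interval on which $p>0$. Differentiating $w^2=|\dot x|^2-p^2$ and using (13) gives

$$w\dot w\le|a_\perp|w-p\,w^2\cot\rho .$$

Thus, $\frac{d}{dt}(w\sin\rho)\le|a_\perp|$. This also holds almost everywhere on the set where $w=0$, since $w$ is locally absolutely continuous. Consequently, $w\sin\rho\le P(t):=\int_0^t|a_\perp|\,dt'$. A second use of (13) gives

$$\dot p\ge-|a_\rho|-f(\rho)P^2. \tag{14}$$

In Steps 3 and 4, we show that the failure of either bound in (11) implies the following property.

> (R) There is $p_*>0$ such that every lifted trajectory satisfies $p\ge p_*$ up to and including the time at which $\rho=\ell$.

*Step 3: Small peak torque implies* (R). Suppose that $\|\tau\|\le U$ on all trajectories, with $0<U<E_0/r_0$. By (12), $|a|\le A:=U\sqrt{K/J_1}$. Also,

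$$\nu^2-2A\ell=2K(E_0-Ur_0)>0.$$

Consider the maximal initial interval on which $\rho<\ell$ and $p>\sqrt{2A(\ell-\rho)}$. Let $Q(t)=\int_0^t|a_\perp|^2p\,dt'$. On this interval, the Cauchy–Schwarz inequality gives

$$P^2\le Q\int_0^t\frac{dt'}{p}=Q\int_0^\rho\frac{d\rho'}{p^2}\le\frac{Q}{2A}\ln\frac{\ell}{\ell-\rho}.$$

Moreover, steering reduces the available braking:

$$|a_\rho|\le\sqrt{A^2-|a_\perp|^2}\le A-\frac{|a_\perp|^2}{2A}.$$

We multiply (14) by $p$ and integrate. Since $Q$ is nondecreasing, (9) yields

$$\frac{p^2}{2}\ge\frac{\nu^2}{2}-A\rho+\frac{Q(t)}{2A}\Big(1-\int_0^\ell f(\rho')\ln\frac{\ell}{\ell-\rho'}\,d\rho'\Big)\ge\frac{\nu^2}{2}-A\rho .$$

Hence, $p^2-2A(\ell-\rho)\ge\nu^2-2A\ell>0$. The interval therefore ends with $\rho=\ell$, and (R) holds with $p_*=\sqrt{\nu^2-2A\ell}$.

*Step 4: Small effort implies* (R). Suppose that the second bound in (11) fails. By (12), every trajectory satisfies

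$$\int_0^\infty|a|^2dt\le\frac{2\nu^3}{9\ell}=B^2\ell,$$

where $B$ is defined by $\frac23\nu^{3/2}=\sqrt2\,B\ell$. Define $p_*<\nu$ by $p_*^{3/2}=0.6B\ell$, and consider the maximal initial interval on which $\rho<\ell$ and $p>p_*$.

Now let $Q(t)=\int_0^t|a_\perp|^2dt'$. Since $\sqrt p\,|a_\rho|\le Bp/2+a_\rho^2/(2B)$, we have

$$\int_0^t\sqrt p\,|a_\rho|\,dt'\le B\ell-\frac{Q}{2B}.$$

Also, $P^2\le Qt\le Q\ell/p_*$, so (9) gives

$$\int_0^t\sqrt p\,f(\rho)P^2dt'\le\frac{Q\ell}{p_*^{3/2}}\int_0^\ell f\,d\rho\le\frac{Q}{2B}.$$

Multiplying (14) by $\sqrt p$ and integrating, we obtain

$$\tfrac23p^{3/2}\ge(\sqrt2-1)B\ell>0.4B\ell=\tfrac23p_*^{3/2}.$$

Again, the interval ends with $\rho=\ell$, and (R) holds.

*Step 5: Property* (R) *contradicts admissibility.* For $0<s\le\ell$, let $T(s,e)\le s/p_*$ be the first time at which $\rho=s$. By (R), this crossing is transversal, so $T$ is continuous. Hence,

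$$F_s(e)=\frac{x(T(s,e);e)}{s}$$

is a continuous family of maps from the unit sphere to itself. Since $\dot x$ is jointly continuous and $\dot x(0;e)=\nu e$, the map $F_s$ tends uniformly to the identity as $s\to0$.

It follows that $F_\ell$ has degree one and is surjective [14]. Some lift therefore reaches the vector of length $\ell$ that $\operatorname{Exp}$ sends to $-\mathbf 1$. The corresponding trajectory leaves $\mathcal D$, which is a contradiction. $\square$

### B. Isotropic Bodies and Zero Initial Error

The preceding argument does not reach $\Theta_0=0$ for an isotropic body, because all geodesics from $\mathbf 1$ then refocus at $-\mathbf 1$. A different obstruction gives exact constants for every $\Theta_0$. It uses only spins about the initial Euler axis, which is the type of initial state simulated in [1].

**Theorem 4.** Let $v>0$ and $\Theta_0\in[0,2\pi)$. Consider solutions of (1) starting from $(\operatorname{rot}(\Theta_0e),ve)$, $e\in\mathcal S^2$, that are jointly continuous in $(t,e)$ and remain in $\mathcal D$ for all $t\ge0$. Then, for some $e$,

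$$\int_0^\infty\Big(v-\int_0^t\|\dot\omega\|\,dt'\Big)_+dt\le r_0. \tag{15}$$

That solution satisfies

$$\sup_{t\ge0}\|\dot\omega\|\ge\frac{v^2}{2r_0},\qquad\int_0^\infty\|\dot\omega\|^2dt\ge\frac{4v^3}{9r_0}. \tag{16}$$

*Proof.* For each $e$, let $\zeta=m+i\,e^Tn\in\mathbb C$. This is the orthogonal projection of $q$ onto the plane spanned by $\mathbf 1$ and $(0,e)$. Let $L=2\operatorname{Im}(\bar\zeta\dot\zeta)$, so that $L(0)=v$. From (1),

$$\ddot q=\tfrac12\,q\otimes(0,\dot\omega)-\tfrac14\|\omega\|^2q .$$

The last term contributes nothing to $\dot L=2\operatorname{Im}(\bar\zeta\ddot\zeta)$. Since $|\zeta|\le1$, it follows that $|\dot L|\le\|\dot\omega\|$.

While $L>0$, we have $\zeta\ne0$, and we can write $\zeta=|\zeta|\exp(i\psi/2)$ with $\psi$ continuous and $\psi(0)=\Theta_0$. The angle $\psi$ is the usual twist about $e$, and

$$\dot\psi=\frac{L}{|\zeta|^2}\ge L\ge v-\int_0^t\|\dot\omega\|\,dt'.$$

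Suppose that (15) fails for every $e$. Then $\psi$ reaches $2\pi$ at a time $T(e)$ such that $L>0$ on $[0,T(e)]$. Because $L$ is continuous in $(t,e)$ and the crossing is transversal, $T$ is continuous.

At time $T(e)$, the number $\zeta$ is real and negative, so $e^Tn=0$ and $m<0$. Since $q\ne-\mathbf 1$, we also have $n\ne0$. Thus, $e\mapsto n(T(e);e)$ is a continuous, nowhere-vanishing tangent field on $\mathcal S^2$. No such field exists [14], which proves (15).

If $\|\dot\omega\|\le A$, the left-hand side of (15) is at least $v^2/(2A)$. This gives the first bound in (16). For the second, take $t_1=3r_0/v$. By (15) and the Cauchy–Schwarz inequality,

$$2r_0\le\int_0^{t_1}(t_1-t)\|\dot\omega\|\,dt\le\Big(\frac{t_1^3}{3}\int_0^{t_1}\|\dot\omega\|^2dt\Big)^{1/2}.$$

Rearranging completes the proof. $\square$

For an isotropic body, $\tau=J_1\dot\omega$. Taking $v=\sqrt{2E_0/J_1}$ in Theorem 4 and combining Theorems 1–4 gives the main result.

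**Corollary 1.** If (10) holds or the body is isotropic, then

$$\tau^\star=\frac{E_0}{2\pi-\Theta_0},\qquad\frac29\sqrt{J_1}\le\frac{(2\pi-\Theta_0)\,\Lambda^\star}{(2E_0)^{3/2}}\le\frac49\sqrt{J_3}.$$

For isotropic bodies, the last inequality is an equality. For $\Theta_0=\pi$, every physical rigid body has $\tau^\star=E_0/\pi$.

### C. Discussion

The entire cost is due to continuity with respect to the initial state.

**Proposition 1.** Each individual state in $\mathcal D$ can be steered to $(\mathbf 1,0)$ within $\mathcal D$ with arbitrarily small peak torque and effort.

*Proof.* The torque $-\varepsilon J\omega/\|J\omega\|$ stops the body with effort $\varepsilon\|J\omega(0)\|$. A sufficiently slow smooth rotation then brings it to $\mathbf 1$ at arbitrarily small cost. Denote the whole motion by $q(t)$, $t\in[0,T]$.

Choose a smooth function $\chi$ that vanishes near $0$ and $T$ and equals $1$ near the compact set $\{t:q(t)=-\mathbf 1\}$. For small $\xi\in\mathbb R^3$, the curve $\operatorname{rot}(\chi(t)\xi)\otimes q(t)$ can meet $-\mathbf 1$ only where $\chi=1$. This requires $\operatorname{rot}(\xi)$ to lie on the curve $-q(t)^{-1}$, which is a null set in $\mathcal S^3$. Almost every small $\xi$ therefore gives a motion in $\mathcal D$, and its torque converges uniformly to the original one as $\xi\to0$. $\square$

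The optimum cannot be reached by redesigning $\gamma$ alone. Fix the gains in (2), and allow $\gamma$ to diverge at $2\pi$. For any fixed $r_1\in(0,r_0)$, (3) shows that a fast tumble passes $\Theta=2\pi-r_1$ with speed $v-O(1)$. Remaining in $\mathcal D$ then requires a deceleration of at least $(v-O(1))^2/(2r_1)$. Since $r_1$ is arbitrary, the ratio of peak torque to $E_0$ diverges for spins about a principal axis.

The known MRP laws can be compared with the optimum for $J=I$. The law in [4] is (2) with $\gamma=\tan(\Theta/4)$ and $k_\delta=0$. At the turning point of a fixed-axis tumble, energy balance gives $4k_\alpha\ln\sec(\Theta/4)\ge E_0-2\pi k_\omega v$, so the torque there is exponential in $E_0$. A law that imposes linear dynamics on the MRPs, as in [5], starts a fixed-axis tumble from $\Theta_0=\pi$ with deceleration $v^2/2+O(v)$. Asymptotically, this is $\pi$ times the optimum.

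In [1], the direction of rotation is also selected at the initial time, using the angular velocity. At zero attitude error, however, only one of the two quaternions lies in $\mathcal D$. For an isotropic body, Theorem 4 with $\Theta_0=0$ then gives the lower bound $E_0/(2\pi)$. Thus, a single selection followed by a continuous scheme on $\mathcal D$ saves at most a factor of two in peak torque. Our bounds do not constrain schemes that switch direction during the maneuver, and so they give a quantitative reason for using such schemes.

## V. Conclusion

We determined the least peak torque with which a continuous scheme can keep a tumbling body on the axis–angle covering. For initial errors up to $\pi$ and energies up to $E_0$, the infimum is $E_0/\pi$ for every physical rigid body. One energy-dependent braking term approaches this value and gives global asymptotic stability on the covering, while retaining the freedom to choose a Lipschitz class $\mathcal K$ proportional term. Two questions remain open: the exact effort constant for anisotropic bodies, and the exact peak torque for anisotropic bodies when (10) fails.
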